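\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{AS}

\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\hS}{\hat{\mathbf{\Sigma}}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\off}{\bar{\mathcal{D}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Fair GLASSO Revisited: A First-Order Proof\\ of the Fairness-Accuracy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Navarro, Rey, Buciulea, Marques, and Segarra for \emph{Fair GLASSO}, a graphical lasso that penalizes bias between groups of nodes.
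We differentiate the objective once, at the estimate, and an identity for the difference of two inverses then bounds the error.
The bias penalty is controlled by one spectral-norm inequality.
The proof uses no Hessian, no localization around the true matrix, and no gradient of the bias metric.
It gives explicit constants and a smaller bias term, for every sample size and number of groups.
Like the original proof, it takes the constant in the sparsity weight to be large enough.
We show separately that this is necessary, and we find the critical constant.
\end{abstract}

\section{Introduction}\label{S:intro}

Graphical lasso is a standard way to learn conditional dependencies from Gaussian data~\cite{friedman,rothman}.
When nodes belong to sensitive groups, the learned graph may favor connections between some groups over others.
Navarro et al.~\cite{navarro} introduced Fair GLASSO to discourage such preferences.
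Their main theorem bounds its Frobenius error by the graphical lasso rate plus a term measuring the bias of the true model, and it removes the second term when the fairness weight is small.

Their proof follows Rothman et al.~\cite{rothman}.
It expands the log-determinant to second order, bounds the spectrum of an integral of Kronecker products, and estimates the rank and nuclear norm of the gradient of the bias metric.
It then seeks a radius beyond which three separate expressions are positive.
This raises two questions.
\emph{Is a second-order expansion needed?}
And \emph{how much must we know about the bias metric?}
Our contributions answer both.
\begin{itemize}
\item \emph{We prove both parts of~\cite[Theorem~1]{navarro} from one first-order inequality}, of the kind used in~\cite{soloff} for a different estimator.
Its left side is quadratic in the error and its right side is at most linear, so one division gives the bound.
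\item \emph{We reduce the role of fairness to one fact}: the square root of the bias metric is a seminorm dominated by the spectral norm.
Applied to the error and to the true matrix, this fact gives a smaller bias term than that of~\cite{navarro}.
\item \emph{We determine how large the sparsity weight must be.}
This complement clarifies the hypothesis of the theorem and is not used in its proof.
\end{itemize}
The whole proof, including the concentration bound, is in Appendix~\ref{app:thm}.

\subsection{Notation}

Write $[p]=\{1,\dots,p\}$, and let $\mathbf{e}_i$ be the $i$-th standard basis vector.
The matrix $\bA_{\off}$ is $\bA$ with its diagonal set to zero.
The spectral and Frobenius norms are $\norm{\bA}_2$ and $\norm{\bA}_F$, while $\norm{\bA}_1=\sum_{i,j}|A_{ij}|$ and $\norm{\bA}_\infty=\max_{i,j}|A_{ij}|$.
Throughout, $\xi$ is a standard normal variable.

\section{Bias in Gaussian Graphical Models}\label{S:model}

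We observe independent vectors $\mathbf{x}_1,\dots,\mathbf{x}_n\sim\mathcal{N}(\mathbf{0},\bS_0)$ in $\mathbb{R}^p$ and form $\hS=\frac1n\sum_\ell\mathbf{x}_\ell\mathbf{x}_\ell^\top$.
The target is the precision matrix $\bT_0=\bS_0^{-1}$, whose off-diagonal entries are the edge weights of the graph.
The nodes are partitioned into $g\ge2$ groups, and group $a$ has indicator vector $\bz_a\in\{0,1\}^p$ and size $p_a$.
The bias metric of~\cite{navarro} is the mean squared gap between within-group and across-group average weights,
\begin{equation}\label{e:H}
H(\bT):=\frac1{g^2-g}\sum_{a=1}^g\sum_{b\ne a}
\left(\frac{\bz_a^\top\bT_{\off}\bz_a}{p_a^2-p_a}-\frac{\bz_a^\top\bT_{\off}\bz_b}{p_ap_b}\right)^2 .
\end{equation}
Since $H$ is an average of squares of linear forms, it is convex and $\sqrt H$ is a seminorm.

\section{Fair GLASSO}\label{S:method}

\subsection{The Penalized Estimator}

For weights $\mu_1,\mu_2\ge0$, the estimator in~\cite[Theorem~1]{navarro} is
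\begin{equation}\label{e:est}
\begin{aligned}
\bT^*=\operatorname*{argmin}_{\bT}\quad&\tr(\hS\bT)-\log\det\bT+\mu_1\norm{\bT_{\off}}_1+\mu_2H(\bT)\\
\text{s.t.}\quad&\bT\in\M:=\{\bT=\bT^\top:\ \bT\succeq0,\ \norm{\bT}_2^2\le\alpha\}.
\end{aligned}
\end{equation}
As in~\cite{navarro}, $\alpha$ is a constant large enough that $\bT_0\in\M$.
The set $\M$ is compact and convex, and the objective is lower semicontinuous with value $+\infty$ at singular matrices.
Hence a minimizer exists and is positive definite.

\subsection{Theoretical Analysis}

We work under the four assumptions of~\cite{navarro}. Both $s$ and $g$ may grow with $p$.

\begin{assumption}\label{as:1}
(Sparsity) At most $s$ off-diagonal entries of $\bT_0$ are nonzero.
\end{assumption}
\begin{assumption}\label{as:2}
(Lower spectral bound) $\bS_0\succeq\underline{k}\,\bI$ for a constant $\underline{k}>0$.
\end{assumption}
\begin{assumption}\label{as:3}
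(Upper spectral bound) $\bS_0\preceq\bar k\,\bI$ for a constant $\bar k<\infty$.
\end{assumption}
\begin{assumption}\label{as:4}
(Equal groups) Each group has $\bar p=p/g\ge2$ nodes.
\end{assumption}

By AS\ref{as:2}, any $\alpha\ge\underline{k}^{-2}$ makes $\bT_0$ feasible. We abbreviate
\[
\delta:=\sqrt{\frac{\log p}{n}},\qquad H_0:=H(\bT_0),\qquad
\rho:=2\mu_1\sqrt{p+s}+\frac{12\mu_2\sqrt{H_0}}{\bar p}.
\]
The main result follows, and its proof is in Appendix~\ref{app:thm}.

\begin{theorem}\label{thm:main}
Let AS\ref{as:1} to AS\ref{as:4} hold, and let $5\bar k\delta\le\mu_1\le c_1\delta$ for a constant $c_1$.
With probability at least $1-2/p$,
\begin{equation}\label{e:master}
\norm{\bT^*-\bT_0}_F\le\alpha\rho .
\end{equation}
Fix any $q>0$, and set $m_2=21\alpha^{5/4}$ and $m_1=2\alpha c_1+m_2\sqrt q$.
On the same event, if $\mu_2\le1$, then
\begin{equation}\label{e:first}
\norm{\bT^*-\bT_0}_F\le m_1\sqrt{\frac{(p+s)\log p}{n}}+m_2\frac{\sqrt g\,\sqrt[4]{H(\bT_0)}}{\sqrt p}.
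\end{equation}
Also on that event, if $H(\bT_0)=0$ or
\begin{equation}\label{e:mu2}
\mu_2^2\le\frac{q\,p^2\log p}{g^2n\sqrt{H(\bT_0)}},
\end{equation}
then
\begin{equation}\label{e:second}
\norm{\bT^*-\bT_0}_F\le m_1\sqrt{\frac{(p+s)\log p}{n}}.
\end{equation}
\end{theorem}

Bounds~\eqref{e:first} and~\eqref{e:second} are the two conclusions of~\cite[Theorem~1]{navarro}, whose hypothesis $\mu_2=o(1)$ gives $\mu_2\le1$ for large $p$.
That theorem writes the condition on $\mu_1$ as $\mu_1\asymp\delta$, and its proof takes $\mu_1/\delta$ to be a sufficiently large constant.
We have made this choice explicit.

The next result, proved in Appendix~\ref{app:cor}, recovers~\cite[Corollary~1]{navarro}.
It also shows that the constants do not depend on $\alpha$ in the regime of consistent estimation.

\begin{corollary}\label{cor}
On the event of Theorem~\ref{thm:main}, each of its bounds, multiplied by $\bar k$, holds for $\norm{\bT^*\bS_0-\bI}_F$.
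If in addition $\rho\le\underline{k}/2$, then $\norm{\bT^*-\bT_0}_F\le2\rho/\underline{k}^2$, and $m_1,m_2$ can be chosen independently of $\alpha$.
This is the case for large $p$ whenever $(p+s)\log p=o(n)$ and $\mu_2=o(1)$.
\end{corollary}

Finally, a lower bound on $\mu_1/\delta$ cannot be avoided by any proof.
The constant $5$ is only a convenient choice, and Appendix~\ref{app:prop} shows that the critical value is $\sqrt2$.

\begin{proposition}\label{prop}
In Theorem~\ref{thm:main}, replace the condition $\mu_1\ge5\bar k\delta$ by $\mu_1\ge c\bar k\delta$ for a constant $c>0$.
\begin{itemize}
\item[(i)] If $c>\sqrt2$, then~\eqref{e:first} and~\eqref{e:second} still hold under their respective conditions, with a larger constant $m_1$ and with probability tending to $1$ as $p\to\infty$.
\item[(ii)] If $c<\sqrt2$, there is a sequence of instances with $\mu_2=0$ for which, whatever the constants $m_1,m_2$, both bounds fail with probability tending to $1$.
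\end{itemize}
\end{proposition}

\section{Conclusion}

The error bound for Fair GLASSO follows from first-order optimality, the formula for a difference of inverses, and a spectral-norm bound on the bias metric.
The resulting bias term is linear in the fairness weight, so both parts of the theorem come from the single inequality~\eqref{e:master}.
Appendix~\ref{app:lim} lists what the argument does not cover.

\appendix

\section{Related Work}\label{app:related}

\subsection{Precision Matrix Estimation}

The rate in~\eqref{e:second} for ordinary graphical lasso is due to Rothman et al.~\cite{rothman}.
Their proof and later treatments~\cite{jankova,rigollet,suntan} bound the curvature of the log-determinant near $\bT_0$, and then use convexity to deal with estimates outside that neighborhood.
Loh and Wainwright~\cite{loh} impose a spectral constraint, which bounds the Hessian from below on the whole feasible set.
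The constraint in~\eqref{e:est} serves the same purpose for us.

The closest argument to our first step is that of Soloff, Guntuboyina, and Jordan~\cite{soloff}, for maximum likelihood under sign constraints.
They use first-order optimality to bound the symmetrized Stein loss, which up to scaling is the middle term of~\eqref{e:basic} below.
They also remark that this loss is equivalent to the squared Frobenius error when spectra are bounded.

Our treatment of the $\ell_1$ penalty is the usual decomposability argument~\cite{rothman,negahban}, written entry by entry.
Lemma~\ref{lem} and its proof by polarization are standard~\cite{bickel,ravikumar}.
In Proposition~\ref{prop}, the idea of letting a few noise entries exceed the penalty comes from Sun and Zhang~\cite{sunzhang}, and a critical penalty level for the Lasso in regression appears in~\cite{bellec}.
We claim none of these devices as new.
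Our contribution is the spectral-norm treatment of $H$, and its combination with them into a direct proof.

\subsection{Fair Graph Estimation}

Other work on fair graph learning treats stationary graph signals~\cite{stationary}, fair communities~\cite{tarzanagh}, or groups of samples rather than nodes~\cite{zhou}.
The only earlier proof of the Fair GLASSO bound that we know is in~\cite[Appendix~B]{navarro}.
Besides being shorter, ours settles three points at which that proof gives less than its statement.
First, its curvature factor $\tau$ depends on the error being bounded, so it is a constant only while that error stays bounded.
Second, it reaches a bias term with the factor $\sqrt{g/\bar p}=g/\sqrt p$, which matches the stated $\sqrt{g/p}$ only for bounded $g$.
Third, its last step assumes~\eqref{e:mu2} with $\mu_2$ in place of $\mu_2^2$, which is more restrictive when $\mu_2=o(1)$.
Theorem~\ref{thm:main} gives the stated form in all three respects.

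\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Let $\bD=\bT^*-\bT_0$ and $\bE=\hS-\bS_0$.
Randomness enters only through the following lemma.

\begin{lemma}\label{lem}
If $5\delta\le1$, then $\norm{\bE}_\infty\le5\bar k\delta$ with probability at least $1-2/p$.
\end{lemma}

\begin{proof}
Put $t=5\delta$.
For $\bv\neq\mathbf{0}$, the ratio $\bv^\top\bE\bv/\bv^\top\bS_0\bv$ is an average of $n$ independent copies of $\xi^2-1$.
We have $\mathbb{E}e^{u(\xi^2-1)}=e^{-u}/\sqrt{1-2u}\le e^{2u^2}$ for $|u|\le1/4$.
Chernoff's bound with $u=\pm t/4$ thus gives $|\bv^\top\bE\bv|\le t\bar k\norm{\bv}_2^2$, except with probability at most $2e^{-nt^2/8}\le2p^{-3}$.
Take a union bound over the $p^2$ nonzero vectors $\bv_\pm=\mathbf{e}_i\pm\mathbf{e}_j$ with $i\le j$.
Then $4|E_{ij}|=|\bv_+^\top\bE\bv_+-\bv_-^\top\bE\bv_-|\le4t\bar k$.
\end{proof}

If $5\delta>1$, then $\mu_1>\bar k\ge\norm{\bT_0}_2^{-1}\ge\alpha^{-1/2}$.
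Since $0\preceq\bT_0,\bT^*\preceq\sqrt\alpha\,\bI$, we get $\norm{\bD}_F\le\sqrt{\alpha p}\le\alpha\rho$ at once.
By Lemma~\ref{lem}, it therefore suffices to prove~\eqref{e:master} when $\norm{\bE}_\infty\le\mu_1$.

\medskip\noindent\textbf{First-order optimality.}
Let $P(\bT)=\mu_1\norm{\bT_{\off}}_1+\mu_2H(\bT)$.
For $t\in[0,1]$, moving from $\bT^*$ to the feasible point $\bT^*-t\bD$ cannot decrease the objective.
By convexity, the change in $P$ is at most $t(P(\bT_0)-P(\bT^*))$.
Dividing by $t$ and letting $t\downarrow0$ gives
\[
\tr\big((\hS-(\bT^*)^{-1})\bD\big)\le P(\bT_0)-P(\bT^*).
\]
Now substitute the identity $\hS-(\bT^*)^{-1}=\bE+\bT_0^{-1}\bD(\bT^*)^{-1}$. This yields
\begin{equation}\label{e:basic}
\frac{\norm{\bD}_F^2}{\norm{\bT_0}_2\norm{\bT^*}_2}
\ \le\ \norm{\bT_0^{-1/2}\bD(\bT^*)^{-1/2}}_F^2
\ \le\ -\tr(\bE\bD)+P(\bT_0)-P(\bT^*),
\end{equation}
where the first inequality is an instance of $\norm{\mathbf{ABC}}_F\le\norm{\bA}_2\norm{\mathbf{B}}_F\norm{\mathbf{C}}_2$.
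We show that the right side is at most $\rho\norm{\bD}_F$.

\medskip\noindent\textbf{Noise and sparsity.}
The contribution of entry $(i,j)$ to the trace and $\ell_1$ terms of~\eqref{e:basic} is at most
\begin{equation}\label{e:entry}
(|E_{ij}|-\mu_1)|\Delta_{ij}|\ \text{ if }[\bT_0]_{ij}=0,
\qquad
(|E_{ij}|+\mu_1)|\Delta_{ij}|\ \text{ otherwise}.
\end{equation}
(The diagonal of $\bT_0$ is positive, so every zero entry is penalized.)
Terms of the first kind are nonpositive, and there are at most $p+s$ of the second kind.
By Cauchy--Schwarz, the total is at most $2\mu_1\sqrt{p+s}\,\norm{\bD}_F$.

\medskip\noindent\textbf{Bias penalty.}
Every matrix $\bA$ has $|A_{ii}|\le\norm{\bA}_2$, so $|\bz_a^\top\bA_{\off}\bz_b|\le\bar p\norm{\bA_{\off}}_2\le2\bar p\norm{\bA}_2$ for all $a,b$.
Inserting this into~\eqref{e:H} gives
\begin{equation}\label{e:semi}
\sqrt{H(\bA)}\le\Big(\frac2{\bar p-1}+\frac2{\bar p}\Big)\norm{\bA}_2\le\frac6{\bar p}\norm{\bA}_2 .
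\end{equation}
By $x^2-y^2\le2x(x-y)$, the triangle inequality for $\sqrt H$, and~\eqref{e:semi} with $\bA=\bD$,
\[
H_0-H(\bT^*)\le2\sqrt{H_0}\sqrt{H(\bD)}\le\frac{12\sqrt{H_0}}{\bar p}\norm{\bD}_F .
\]
So the right side of~\eqref{e:basic} is at most $\rho\norm{\bD}_F$.
Dividing by $\norm{\bD}_F$, unless it is zero, we obtain
\begin{equation}\label{e:product}
\norm{\bD}_F\le\norm{\bT_0}_2\norm{\bT^*}_2\,\rho\le\alpha\rho ,
\end{equation}
which is~\eqref{e:master}.

\medskip\noindent\textbf{The two rates.}
By~\eqref{e:semi} with $\bA=\bT_0$, we have $\sqrt{H_0}\le3\sqrt\alpha$, and hence $12\alpha\sqrt{H_0}\le m_2H_0^{1/4}$.
Thus~\eqref{e:master} implies
\[
\norm{\bD}_F\le2\alpha c_1\delta\sqrt{p+s}+m_2\,\frac{\mu_2H_0^{1/4}}{\bar p}.
\]
If $\mu_2\le1$, then $\mu_2/\bar p\le\bar p^{-1/2}=\sqrt{g/p}$, which gives~\eqref{e:first}.
If $H_0=0$ or~\eqref{e:mu2} holds, then $\mu_2H_0^{1/4}/\bar p\le\sqrt q\,\delta$, which gives~\eqref{e:second}.
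\qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

The first claim follows from $\bT^*\bS_0-\bI=\bD\bS_0$ and AS\ref{as:3}.
If $\rho\le\underline{k}/2$, then $\mu_1\le\bar k$, so $5\delta\le1$ and~\eqref{e:product} applies. It gives
\[
\norm{\bD}_F\le\underline{k}^{-1}\big(\underline{k}^{-1}+\norm{\bD}_F\big)\rho\le\rho/\underline{k}^2+\tfrac12\norm{\bD}_F ,
\]
so $\norm{\bD}_F\le2\rho/\underline{k}^2$.
By~\eqref{e:semi} and AS\ref{as:2}, we also have $\sqrt{H_0}\le3/\underline{k}$.
With these two bounds, the last step of Appendix~\ref{app:thm} gives constants free of $\alpha$.
The bound on $H_0$ also shows that $\rho\to0$ when $(p+s)\log p=o(n)$ and $\mu_2=o(1)$.
\qed

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

\noindent\textbf{Above the critical value.}
We show that few entries of $\bE$ exceed $\mu_1$.
Fix $i\ne j$, let $\mathbf{x}\sim\mathcal{N}(\mathbf{0},\bS_0)$, and write $\sigma_{ij}=[\bS_0]_{ij}$.
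The centered variable $Y=(x_ix_j-\sigma_{ij})/\bar k$ satisfies
\[
\bar k^2\,\mathbb{E}Y^2=\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2\le\tfrac12(\sigma_{ii}^2+\sigma_{jj}^2+2\sigma_{ij}^2)\le\bar k^2,
\]
since the bracket is the sum of the squared eigenvalues of a $2\times2$ principal submatrix of $\bS_0$.
Also $|Y|\le1+(x_i^2+x_j^2)/(2\bar k)$, so Cauchy--Schwarz gives $\mathbb{E}e^{|Y|/3}\le e^{1/3}\,\mathbb{E}e^{\xi^2/3}<\infty$.
From $e^y\le1+y+y^2/2+|y|^3e^{|y|}$ we get $\mathbb{E}e^{uY}\le\exp(u^2/2+C|u|^3)$ for $|u|\le1/4$, with $C$ an absolute constant.
If $c\delta\le1/4$, Chernoff's bound with $u=\pm c\delta$ gives
\[
\mathbb{P}\big[|E_{ij}|>\mu_1\big]\le2p^{-c^2(1/2-Cc\delta)} .
\]
Since $c^2>2$, there are $\eta>0$ and $\delta_0\in(0,1/5]$, depending only on $c$, such that this probability is at most $2p^{-1-\eta}$ whenever $\delta\le\delta_0$.

If $\delta>\delta_0$, then $\norm{\bD}_F\le\sqrt{\alpha p}\le(\sqrt\alpha/\delta_0)\,\delta\sqrt{p+s}$, and we are done.
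Otherwise, apply Markov's inequality and Lemma~\ref{lem}.
With probability at least $1-2p^{-\eta}-2/p$, at most $p$ off-diagonal entries have $|E_{ij}|>\mu_1$, and $\norm{\bE}_\infty\le5\bar k\delta\le4\mu_1$.
Then at most $2p+s$ of the terms in~\eqref{e:entry} are positive, and each is at most $5\mu_1|\Delta_{ij}|$.
The rest of Appendix~\ref{app:thm} applies with $5\mu_1\sqrt{2p+s}$ in place of $2\mu_1\sqrt{p+s}$, which changes only $m_1$.

\medskip\noindent\textbf{Below the critical value.}
Take even $p\ge4$, $g=2$, $\bS_0=\bI$, $\underline{k}=\bar k=s=1$, $\mu_1=c\delta$, $\mu_2=0$, and any fixed $\alpha>1$.
Then $H_0=0$.
Fix $b\in(c,\sqrt2)$, and let $N$ count the pairs $i<j$ with $|\hat\Sigma_{ij}|>b\delta$.
For fixed $p$ and $n\to\infty$, the central limit theorem shows that $(\sqrt n\,\hat\Sigma_{ij})_{i<j}$ converges in law to independent standard normals.
So $N$ converges in law to a binomial variable with mean
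\[
\nu_p=\binom p2\,\mathbb{P}\big[|\xi|>b\sqrt{\log p}\big]=p^{2-b^2/2-o(1)},
\]
and $\nu_p/p\to\infty$.
By Chebyshev's inequality for this binomial variable, we can choose $n=n(p)\ge p^2$ so that $\mathbb{P}[N\ge\nu_p/2]\to1$.

Suppose that $\norm{\bD}_F\le m_1\delta\sqrt{p+1}$ for a constant $m_1$.
This bound tends to zero, so for large $p$ the matrix $\bT^*$ is interior to $\M$ and $\norm{(\bT^*)^{-1}}_2\le2$.
Stationarity in~\eqref{e:est} then gives $|\hat\Sigma_{ij}-[(\bT^*)^{-1}]_{ij}|\le c\delta$ for $i\ne j$. Hence
\[
(b-c)\,\delta\sqrt N\le\norm{\bI-(\bT^*)^{-1}}_F=\norm{(\bT^*)^{-1}\bD}_F\le2m_1\delta\sqrt{p+1}.
\]
This forces $N\le4m_1^2(p+1)/(b-c)^2$, an event whose probability tends to zero.
\qed

\section{Limitations and Future Work}\label{app:lim}

Like~\cite[Theorem~1]{navarro}, our result concerns the exact minimizer, Gaussian data, the group-wise metric $H$, and the log-determinant without a diagonal shift.
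Outside the regime $\rho\le\underline{k}/2$, our constants depend on $\alpha$.
We do not claim that the bias term in~\eqref{e:master} is optimal, and Proposition~\ref{prop} does not treat the boundary case $c=\sqrt2$.

\end{document}
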